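\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tilO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

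\title{Near-optimal Data-dependent and Best-of-Both-Worlds Regret\\ for Online MDPs without Resets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online Markov decision processes (MDPs) with known transitions and bandit feedback in which the learner follows one trajectory of $T$ steps and is never reset. For $S$ states, $A$ actions and mixing time $\tau$, we give a single algorithm whose regret against adversarial losses is $\tilO(\sqrt{S(A+\tau)\min\{L^\star,T-L^\star,Q_\infty,\tau V_1\}}+\tau S(A+\tau))$, where $L^\star$, $Q_\infty$ and $V_1$ are first-order, second-order and path-length measures. On i.i.d.\ losses of variance $\V$, its leading term is $\tilO(\sqrt{SA\V T})$, which does not depend on $\tau$. It also has a variance-aware gap-dependent bound that is polylogarithmic in $T$ and robust to corruption. The algorithm builds on the optimistic log-barrier method that Li, Tsuchiya and Yamanishi developed for episodic MDPs. The main new step writes the cost of changing policy as a loss shift that telescopes for every fixed comparator, so that this cost can be predicted in the same way as the losses. Lower bounds show that the first-order, second-order and variance terms are optimal up to logarithmic factors. In particular, the minimax regret for large $T$ is $\widetilde\Theta(\sqrt{S(A+\tau)T})$.
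\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering\small
\caption{Regret bounds without resets, under known transitions and bandit feedback. Here $\nu_{\min}\le 1/S$ is the smallest stationary probability of a state under any policy, and $U=\tau\sigma_{\max}^2SA/\Delta_{\min}$. Logarithmic factors and lower-order terms are suppressed. The first row shows only the dependence on $T$.}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
\textbf{Reference} & \textbf{Adversarial regime} & \textbf{Stochastic regime}\\
\midrule
\citet{neu2010} (needs $\nu_{\min}>0$) & $T^{2/3}$ & $T^{2/3}$\\
\citet{neu2014} & $\sqrt{\tau^3AT/\nu_{\min}}$ & $\sqrt{\tau^3AT/\nu_{\min}}$\\
\midrule
\textbf{This work} (Theorem~\ref{thm:main}) & $\sqrt{S(A+\tau)\min\{L^\star,T-L^\star,Q_\infty,\tau V_1\}}$ & $\min\{\sqrt{SA\V T},\,U\}$\\
\textbf{Lower bounds} (Section~\ref{sec:lower}) & $\sqrt{S(A+\tau)L^\star}$, $\sqrt{S(A+\tau)Q_\infty}$, $\sqrt{V_1}$ & $\sqrt{SA\V T}$\\
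\bottomrule
\end{tabular}
\end{table}

We study online Markov decision processes (MDPs) in their original form \citep{evendar2009,yu2009}. A learner controls a known MDP for $T$ consecutive steps, the loss function changes at every step, and the benchmark is the best stationary policy. Every policy is assumed to mix within $\tau$ steps, but there are no episodes. The learner sees only the loss of the state-action pair that it visits.

The reference guarantee for this problem is the bound $\tilO(\sqrt{\tau^3AT/\nu_{\min}})$ of \citet{neu2014}; see also \citet[Table~1]{dai2022}. It is finite only if every policy visits every state, and it does not improve when the losses are small, nearly constant or i.i.d.

Much more is known when the learner is reset after each episode. First-order bounds were obtained by \citet{lee2020bias}. \emph{Best-of-both-worlds} algorithms, which have $\tilO(\sqrt T)$ regret on adversarial losses and polylogarithmic regret on stochastic ones, were obtained by \citet{jin2020}, \citet{jin2021} and \citet{dann2023}. Recently, \citet{li2026} added second-order, path-length and variance-dependent bounds. They run optimistic follow-the-regularized-leader (OFTRL) with a log-barrier, and they apply importance weighting, loss shifting and learning-rate tuning to the \emph{residual} between the loss and a prediction of it. Each of their bounds then follows from a bound on the residuals.

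Without resets there is another source of regret: after a change of policy, the state distribution needs time to catch up. The usual analysis charges about $\tau$ times the distance moved for this transient \citep{evendar2009,dick2014,zhao2022}. That charge is at odds with data dependence. If the losses fluctuate by $\sigma$ around a baseline, the natural learning rate is $1/(\sigma\sqrt T)$, and the total movement can then be of order $\sqrt T$ however small $\sigma$ is. This leads to the question that we address.

\emph{Are resets necessary for data-dependent and best-of-both-worlds guarantees in online MDPs? If they are not, what is the price of the mixing time?}

\subsection*{Contributions of This Paper}

Section~\ref{sec:measures} states the complexity measures for a single trajectory. In Section~\ref{sec:global} we show that resets are not necessary. One algorithm attains first-order, second-order and path-length bounds in the adversarial regime, and variance-aware bounds with and without gaps in the stochastic regime (Theorem~\ref{thm:main} and Table~\ref{tab:summary}). We know of no earlier adversarial data-dependent bound or best-of-both-worlds guarantee for this problem. No lower bound on stationary probabilities is needed.

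The algorithm keeps the residual-based design of \citet{li2026} and adds two ingredients. The first is an exact identity that turns the transient into a time-varying shift of the losses. The shift is a difference of value functions, so OFTRL can predict it and pays only for the prediction error. The second is a regularizer that acts like a log-barrier across states and like an entropy within each state. It improves the factor $\tau SA$ to $S(A+\tau)$.

In Section~\ref{sec:lower} we prove lower bounds that match the first-order, second-order and gap-independent variance terms up to logarithmic factors. Thus the mixing time is \emph{added} to the number of actions in the adversarial regime and is absent from the leading term in the stochastic regime. Appendix~\ref{app:related} discusses further related work and the origins of the techniques.

\section{Preliminaries}

\paragraph{Notation.}
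We write $f\lesssim g$ if $f\le cg$ for an absolute constant $c$, and $\tilO$ suppresses logarithmic factors. Total variation distance is denoted by $\TV$, the $x$-th unit vector by $e_x$, and the entrywise absolute value of $g$ by $|g|$.

\paragraph{Online MDPs without resets.}
The MDP has a set $\calS$ of $S$ states, a set $\calA$ of $A\ge2$ actions, a known kernel $P$ and an initial state $s_1$. In round $t=1,\dots,T$, the learner sees $s_t$, chooses $a_t$, observes only $\ell_t(x_t)\in[0,1]$ for $x_t=(s_t,a_t)$, and moves to $s_{t+1}\sim P(\cdot\mid x_t)$. Let $\Pi$ be the set of stationary randomized policies, and let $(x_t^\pi)$ be the trajectory of $\pi$ from $s_1$. The regret is
\[
\Reg_T=\max_{\pi\in\Pi}\E\Big[\sum_{t=1}^T\ell_t(x_t)-\sum_{t=1}^T\ell_t(x_t^\pi)\Big].
\]
We take $T\ge\max\{4,SA\}$ and write $P_\pi$ for the state transition matrix of $\pi$.

\begin{ass}\label{ass:mix}
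The learner knows an integer $\tau\ge1$ such that $\TV(P_\pi^\tau(s,\cdot),P_\pi^\tau(s',\cdot))\le1/2$ for all $\pi\in\Pi$ and $s,s'\in\calS$.
\end{ass}

This follows from the condition of \citet{evendar2009} and \citet{neu2014} that each $P_\pi$ contracts total variation by a factor $e^{-1/\tau}$. By submultiplicativity, any two distributions $\chi,\chi'$ satisfy
\begin{equation}\label{eq:mix}
\TV(\chi P_\pi^j,\chi'P_\pi^j)\le2^{-\lfloor j/\tau\rfloor},\qquad\text{and}\qquad\sum_{j\ge0}2^{-\lfloor j/\tau\rfloor}=2\tau .
\end{equation}
In particular, each $\pi$ has a unique stationary state-action distribution $q^\pi$.

\paragraph{Stationary occupancy measures.}
Let $\calS_+$ be the support of the stationary state distribution of the uniform policy. No action leaves $\calS_+$, so by uniqueness every $q^\pi$ is supported on $\calX=\calS_+\times\calA$. The vectors used by our algorithm are indexed by $\calX$. The set of all $q^\pi$ is the polytope
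\[
\calK=\Big\{q\in\R_{\ge0}^{\calX}:\ \sum_xq(x)=1,\quad\sum_aq(s,a)=\sum_xq(x)P(s\mid x)\ \text{ for all }s\in\calS_+\Big\}.
\]
Let $\calK_+\neq\emptyset$ be its set of strictly positive points, and let $\calT$ be the linear span of $\calK-\calK$. A point $q\in\calK_+$ has state marginal $\nu(s)=\sum_aq(s,a)$ and policy $\pi(a\mid s)=q(s,a)/\nu(s)$, taken to be uniform outside $\calS_+$, and then $q=q^\pi$. We identify a function of the state with the function on pairs that ignores the action. For example, $\one_s=\sum_ae_{(s,a)}$. For a state function $h$, let $Ph(x)=\sum_{s'}P(s'\mid x)h(s')$.

\subsection{Regimes of Environments}
The environment is oblivious, as is standard in this model: the loss functions are independent of the randomness of the learner and of the transitions. In the \emph{adversarial regime}, they form an arbitrary fixed sequence.

In the \emph{stochastic regime with adversarial corruption}, there are i.i.d.\ functions $\ell'_t\colon\calS\times\calA\to[0,1]$, with mean $\mu$ and entrywise variance $\sigma^2$, such that $\ell'_t$ is independent of $(\ell_j,\ell'_j)_{j<t}$. The corruption level is $\calC=\E\sum_t\|\ell_t-\ell'_t\|_\infty$. The \emph{stochastic regime} is the case $\calC=0$.

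The MDP is unichain, so the average-loss optimality equation has a solution \citep[Section~8.4]{puterman1994}. That is, there are $\lambda^\star\in\R$, $h^\star\colon\calS\to\R$ and a deterministic policy $\pi^\star$ such that
\begin{equation}\label{eq:gap}
\Delta(s,a):=\mu(s,a)+Ph^\star(s,a)-h^\star(s)-\lambda^\star\ge0,\qquad\Delta(s,\pi^\star(s))=0 .
\end{equation}
We set $\Delta_{\min}=\min_s\min_{a\ne\pi^\star(s)}\Delta(s,a)$.

\subsection{Optimistic Follow-the-Regularized-Leader}
Given loss vectors $c_0,c_1,\dots$, OFTRL \citep{rakhlin2013} plays the point $q_k\in\calK$ that minimizes $\ip{q}{G_k}+\beta_k\Phi(q)$. Here $\Phi$ is a regularizer, $1/\beta_k$ is a learning rate, and $G_k$ is a prediction of the cumulative loss $c_0+\dots+c_k$. Losses that are not yet available can be treated as part of what is predicted \citep{flaspohler2021}.

\section{Complexity Measures without Resets}\label{sec:measures}
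The following quantities are the single-trajectory versions of measures used by \citet{li2026}. None of them is an input to the algorithm.

\subsection{Complexity in the Adversarial Regime}
The first-order, second-order and path-length measures are, respectively,
\[
L^\star=\min_{\pi\in\Pi}\E\sum_{t=1}^T\ell_t(x_t^\pi),\qquad
Q_\infty=\min_{\ell^\star\in[0,1]^{\calS\times\calA}}\sum_{t=1}^T\|\ell_t-\ell^\star\|_\infty^2,\qquad
V_1=\sum_{t=1}^{T-1}\|\ell_{t+1}-\ell_t\|_1 .
\]

\subsection{Complexity in the Stochastic Regime}
The occupancy-weighted variance and the largest variance are
\[
\V=\max_{\pi\in\Pi}\ip{q^\pi}{\sigma^2},\qquad\sigma_{\max}^2=\max_x\sigma^2(x).
\]
They satisfy $\V\le\sigma_{\max}^2\le1/4$. Neither includes the variance caused by the transitions.

\section{Global Optimization without Resets}\label{sec:global}
Algorithm~\ref{alg:main} runs OFTRL over $\calK$. It uses the parameters
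\begin{equation}\label{eq:params}
\begin{gathered}
\iota=\lceil\log_2T\rceil,\qquad N=2\tau\iota,\qquad\alpha=1-1/\iota,\qquad\kappa=\sqrt{4\iota/A},\qquad\rho=1+\kappa^2N,\\
\Lambda=SA\iota,\qquad\Gamma=\rho\Lambda=SA\iota+8S\tau\iota^3,\qquad\beta_0=120N\rho .
\end{gathered}
\end{equation}

\subsection{Algorithm}

\paragraph{Blocks.}
Time is divided into blocks $B_k=\{kN+1,\dots,(k+1)N\}$ for $k=0,\dots,K$, where $K=\lfloor T/N\rfloor-1$. We assume $K\ge2$, since otherwise our bounds are trivial. Throughout $B_k$, the learner follows the policy $\pi_k$ of a point $q_k\in\calK_+$ with state marginal $\nu_k$.

As in \citet{neu2010}, observations are used with a delay: $q_k$ depends only on the blocks up to $B_{k-2}$. Given those blocks, the first state $\bar s_k$ of $B_k$ has law very close to $\nu_{k-1}$. Hence $x_t$ has law very close to
\begin{equation}\label{eq:pt}
p_t(s,a)=\big(\nu_{k-1}P_{\pi_k}^{\,t-kN-1}\big)(s)\,\pi_k(a\mid s),\qquad t\in B_k .
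\end{equation}

\paragraph{The transient as a loss shift.}
Let $W^\pi(s;m)$ be the expected sum of a function $m$ over $N$ steps of $\pi$ started at $s$. Let $W_k(s)$ be the same quantity for the policy $\pi_k$ and the time-varying losses $(\ell_t)_{t\in B_k}$, and let $L_k=\sum_{t\in B_k}\ell_t$. Stationarity gives $\ip{q_k}{W_k}=\ip{q_k}{L_k}$, and therefore
\begin{equation}\label{eq:identity}
\ip{q_k}{L_k+W_{k+1}-W_k}=\ip{q_k}{W_{k+1}} .
\end{equation}
The right-hand side is the expected loss of block $k+1$ when it starts from $\nu_k$, \emph{including} its transient. For a fixed comparator, the shifts $W_{k+1}-W_k$ telescope. Up to boundary terms, the regret in the MDP is thus the linear regret on the shifted losses, whose cumulative sum is $L_1+\dots+L_k+W_{k+1}$. This sum is what the vector $G_k$ in \eqref{eq:G} predicts.

\paragraph{Residual estimators.}
Given a loss prediction $m_k\in[0,1]^{\calX}$, let $r_t=\ell_t-m_k$ for $t\in B_k$. For a sequence of functions $f=(f_t)_{t\in B_k}$, define
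\begin{equation}\label{eq:RY}
R_k[f]=\sum_{t\in B_k}f_t(x_t)\frac{e_{x_t}}{p_t(x_t)},\qquad
Y_k[f]=\sum_{t\in B_k}f_t(x_t)\frac{\one_{\bar s_k}}{\nu_{k-1}(\bar s_k)} .
\end{equation}
With $R_k=R_k[r]$ and $Y_k=Y_k[r]$, the estimators of $L_k$ and $W_k$ are
\[
\widehat L_k=Nm_k+R_k,\qquad\widehat W_k=W^{\pi_k}(\cdot\,;m_k)+Y_k .
\]
These are modeled on the loss estimator and the $Q$-function estimator of \citet{li2026}. In that work the two belong to different algorithms. Here \eqref{eq:identity} calls for both.

\paragraph{Regularizer and learning rate.}
We use
\begin{equation}\label{eq:Phi}
\Phi(q)=-\sum_{x\in\calX}\log q(x)-A\sum_{s\in\calS_+}\log\sum_aq(s,a)^\alpha .
\end{equation}
The first sum is the log-barrier. The second is needed because a visit to $(s,a)$ can be followed by about $N\pi(a\mid s)$ further visits in the same block, which inflates the variance of $R_k$. It supplies extra curvature proportional to $\pi(a\mid s)$. To measure this curvature, for $q\in\calK_+$ let
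\begin{equation}\label{eq:norm}
\begin{gathered}
\omega_q(s,a)=\frac{q(s,a)^\alpha}{\sum_bq(s,b)^\alpha},\qquad w_q=1+\frac{\alpha A}{\iota}\,\omega_q,\\
\|v\|_q^2=\sum_xw_q(x)\frac{v(x)^2}{q(x)^2},\qquad
\|g\|_{q,*}=\max\{\ip{v}{g}:v\in\calT,\ \|v\|_q\le1\}.
\end{gathered}
\end{equation}
The seminorm $\|\cdot\|_{q,*}$ is unchanged when we add a vector orthogonal to $\calT$, so it accounts for every loss shift in the sense of \citet{jin2021}. The learning rate is driven by $\zeta_k=\zeta_k[r]$, where
\begin{equation}\label{eq:zeta}
\zeta_k[f]=\|R_k[f]\|_{q_k,*}^2+\|Y_k[f]\|_{q_k,*}^2,\qquad
\beta_k^2=\beta_0^2+\frac1\Lambda\sum_{j=1}^{k-2}\zeta_j .
\end{equation}

\paragraph{Loss prediction.}
Consider the losses observed at $x$ during $B_1,\dots,B_{k-3}$. Let $m_k^{(1)}(x)$ be their mean and $m_k^{(2)}(x)$ the most recent one, with both set to $0$ if there are none. Write $\mathcal E_k(m)=\sum_{t\in B_k}(\ell_t(x_t)-m(x_t))^2$. We combine the two predictions by exponential weights, normalized to sum to one:
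\begin{equation}\label{eq:m}
m_k=\sum_{i=1}^2\theta_{k,i}\,m_k^{(i)},\qquad
\theta_{k,i}\propto\exp\Big(-\frac1{2N}\sum_{1\le j<k,\ j\equiv k\ (\mathrm{mod}\ 3)}\mathcal E_j\big(m_j^{(i)}\big)\Big).
\end{equation}
\citet{li2026} need one predictor for the path-length bound and another for the variance-aware gap-dependent bound. The mixture \eqref{eq:m} provides both.

\begin{algorithm}[t]
\caption{Global Optimization without Resets}\label{alg:main}
Set $G_0=0$, $m_1=0$ and $q_0=\argmin_{q\in\calK}\Phi(q)$. Follow $\pi_0$ during $B_0$.\\
\textbf{For} $k=1,\dots,K$:
\begin{enumerate}[nosep]
\item Compute $m_{k+1}$ by \eqref{eq:m} and $\beta_k$ by \eqref{eq:zeta}.
\item Compute $q_k=\argmin_{q\in\calK}\{\ip{q}{G_k}+\beta_k\Phi(q)\}$, where
\begin{equation}\label{eq:G}
G_k=N\sum_{j=1}^km_j+\sum_{j=1}^{k-2}R_j+W^{\pi_{k-1}}(\cdot\,;m_{k+1}).
\end{equation}
\item Follow $\pi_k$ during $B_k$, and compute $R_k$, $Y_k$ and $\zeta_k$ by \eqref{eq:RY} and \eqref{eq:zeta}.
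\end{enumerate}
Play uniformly after $B_K$. If $\bar s_1\notin\calS_+$, skip the loop and play uniformly.
\end{algorithm}

\subsection{Regret Upper Bounds}
Recall that $N=\tilO(\tau)$ and $\Gamma=\tilO(S(A+\tau))$. The next theorem is proved in Appendices~\ref{app:reg} and~\ref{app:upper}.

\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{ass:mix} holds. In the adversarial regime, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:adv}
\Reg_T\lesssim\sqrt{\Gamma\min\{L^\star,\ T-L^\star,\ Q_\infty,\ NV_1\}}+N\Gamma .
\end{equation}
In the stochastic regime with adversarial corruption, the same algorithm satisfies
\begin{equation}\label{eq:var}
\Reg_T\lesssim\sqrt{SA\V T\log T}+\sqrt{\Gamma\calC}+N\Gamma
\end{equation}
and, if $\Delta_{\min}>0$,
\begin{equation}\label{eq:gapbound}
\Reg_T\lesssim U+\sqrt{(U+\Gamma)\,\calC}+N\Gamma,\qquad\text{where}\quad U=\frac{\tau\sigma_{\max}^2SA\iota}{\Delta_{\min}} .
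\end{equation}
\end{thm}

Since $\nu_{\min}\le1/S$, the worst case of the leading term in \eqref{eq:adv} already improves on \citet{neu2014} by a factor of at least $\tau\sqrt{\min\{\tau,A\}}$, up to logarithms. Each block requires one convex program in at most $SA$ variables, which we take to be solved exactly, and polynomially many other arithmetic operations.

\section{Regret Lower Bounds}\label{sec:lower}
The kernels in this section satisfy the one-step contraction condition of \citet{evendar2009}, so the bounds also hold in that smaller class. The proofs are in Appendix~\ref{app:lower}.

A natural way to exploit slow mixing is to hold the learner in a state for about $\tau$ steps and keep that state's loss constant for as long. However, a learner that returns soon can profit from what it has just seen. We avoid this by giving all such states the \emph{same} multi-scale noise, following the idea of \citet{dekel2014}. As in \citet{li2026}, truncation and scaling then give the data-dependent statements.

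\begin{thm}\label{thm:lower}
Let $S\ge3$, $A\ge2$, $\tau\ge1$ and $n$ be integers with $S(A+\tau)\le n\le T$. There is a kernel satisfying Assumption~\ref{ass:mix} such that, for every algorithm, some loss sequence has $L^\star\le n$, $Q_\infty\le n$, $V_1\le SAn$ and
\[
\Reg_T\gtrsim\sqrt{SAn}+\frac{\sqrt{S\tau n}}{\log^{3/2}(2\tau)} .
\]
The same holds with $T-L^\star\le n$ in place of $L^\star\le n$.
\end{thm}

\begin{thm}\label{thm:lowervar}
Let $A\ge2$, $T\ge SA$ and $v\in(0,1/4]$. There is a kernel with $\tau=1$ such that, for every algorithm, some i.i.d.\ losses have $\V\le v$ and $\Reg_T\gtrsim\sqrt{SAvT}$.
\end{thm}

Taking $n=T$ in Theorem~\ref{thm:lower} and using $L^\star\le T$ in Theorem~\ref{thm:main} determines the worst-case rate.

\begin{cor}
For $S\ge3$, $A\ge2$ and $T\ge\tau^2S(A+\tau)$, the minimax regret under Assumption~\ref{ass:mix} is $\sqrt{S(A+\tau)T}$ up to factors polylogarithmic in $T$.
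\end{cor}

\section{Conclusion}
Under uniform mixing, data-dependent and best-of-both-worlds guarantees do not require resets, because the cost of changing policy is a predictable loss shift. The resulting first-order, second-order and gap-independent variance terms are tight up to logarithms. We have not shown that the additive term $N\Gamma$ or the coefficient of $1/\Delta_{\min}$ is optimal. Our upper and lower bounds also differ in the coefficient of $\sqrt{V_1}$, as do the bounds of \citet{bubeck2019} for multi-armed bandits. Replacing $\Delta_{\min}$ by individual gaps and proving high-probability versions are natural next steps.

\begin{thebibliography}{99}\small
\bibitem[Bubeck et~al.(2019)]{bubeck2019} S.~Bubeck, Y.~Li, H.~Luo, and C.-Y.~Wei. Improved path-length regret bounds for bandits. \emph{COLT}, 2019.
\bibitem[Cardoso et~al.(2019)]{cardoso2019} A.~Rivera Cardoso, H.~Wang, and H.~Xu. Large scale Markov decision processes with changing rewards. \emph{NeurIPS}, 2019.
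\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl2006} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[Dai et~al.(2022)]{dai2022} Y.~Dai, H.~Luo, and L.~Chen. Follow-the-perturbed-leader for adversarial Markov decision processes with bandit feedback. \emph{NeurIPS}, 2022.
\bibitem[Dann et~al.(2023)]{dann2023} C.~Dann, C.-Y.~Wei, and J.~Zimmert. Best of both worlds policy optimization. \emph{ICML}, 2023.
\bibitem[Dekel et~al.(2014)]{dekel2014} O.~Dekel, J.~Ding, T.~Koren, and Y.~Peres. Bandits with switching costs: $T^{2/3}$ regret. \emph{STOC}, 2014.
\bibitem[Devlin and Kudenko(2012)]{devlin2012} S.~Devlin and D.~Kudenko. Dynamic potential-based reward shaping. \emph{AAMAS}, 2012.
\bibitem[Dick et~al.(2014)]{dick2014} T.~Dick, A.~Gy\"orgy, and C.~Szepesv\'ari. Online learning in Markov decision processes with changing cost sequences. \emph{ICML}, 2014.
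\bibitem[Erez and Koren(2021)]{erez2021} L.~Erez and T.~Koren. Towards best-of-all-worlds online learning with feedback graphs. \emph{NeurIPS}, 2021.
\bibitem[Even-Dar et~al.(2009)]{evendar2009} E.~Even-Dar, S.~M.~Kakade, and Y.~Mansour. Online Markov decision processes. \emph{Mathematics of Operations Research}, 34(3), 2009.
\bibitem[Flaspohler et~al.(2021)]{flaspohler2021} G.~Flaspohler, F.~Orabona, J.~Cohen, S.~Mouatadid, M.~Oprescu, P.~Orenstein, and L.~Mackey. Online learning with optimism and delay. \emph{ICML}, 2021.
\bibitem[Ghasemi et~al.(2021)]{ghasemi2021} M.~Ghasemi, A.~Hashemi, H.~Vikalo, and U.~Topcu. No-regret learning with high-probability in adversarial Markov decision processes. \emph{UAI}, 2021.
\bibitem[Ito(2021)]{ito2021} S.~Ito. Parameter-free multi-armed bandit algorithms with hybrid data-dependent regret bounds. \emph{COLT}, 2021.
\bibitem[Ito et~al.(2022)]{ito2022} S.~Ito, T.~Tsuchiya, and J.~Honda. Adversarially robust multi-armed bandit algorithm with variance-dependent regret bounds. \emph{COLT}, 2022.
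\bibitem[Jin and Luo(2020)]{jin2020} T.~Jin and H.~Luo. Simultaneously learning stochastic and adversarial episodic MDPs with known transition. \emph{NeurIPS}, 2020.
\bibitem[Jin et~al.(2021)]{jin2021} T.~Jin, L.~Huang, and H.~Luo. The best of both worlds: stochastic and adversarial episodic MDPs with unknown transition. \emph{NeurIPS}, 2021.
\bibitem[Lee et~al.(2020a)]{lee2020bias} C.-W.~Lee, H.~Luo, C.-Y.~Wei, and M.~Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. \emph{NeurIPS}, 2020.
\bibitem[Lee et~al.(2020b)]{lee2020graph} C.-W.~Lee, H.~Luo, and M.~Zhang. A closer look at small-loss bounds for bandits with graph feedback. \emph{COLT}, 2020.
\bibitem[Li and Tsuchiya(2026)]{litsuchiya2026} M.~Li and T.~Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
\bibitem[Li et~al.(2026a)]{li2026} M.~Li, T.~Tsuchiya, and K.~Yamanishi. Data- and variance-dependent regret bounds for online tabular MDPs. \emph{ICML}, 2026. arXiv:2602.01903.
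\bibitem[Li et~al.(2026b)]{li2026b} M.~Li, T.~Tsuchiya, and K.~Yamanishi. Policy optimization achieves data-dependent regret bounds in MDPs with unknown transitions. arXiv:2606.31769, 2026.
\bibitem[Neu et~al.(2010)]{neu2010} G.~Neu, A.~Gy\"orgy, C.~Szepesv\'ari, and A.~Antos. Online Markov decision processes under bandit feedback. \emph{NeurIPS}, 2010.
\bibitem[Neu et~al.(2014)]{neu2014} G.~Neu, A.~Gy\"orgy, C.~Szepesv\'ari, and A.~Antos. Online Markov decision processes under bandit feedback. \emph{IEEE Transactions on Automatic Control}, 59(3), 2014.
\bibitem[Ng et~al.(1999)]{ng1999} A.~Y.~Ng, D.~Harada, and S.~Russell. Policy invariance under reward transformations: theory and application to reward shaping. \emph{ICML}, 1999.
\bibitem[Ortner(2020)]{ortner2020} R.~Ortner. Regret bounds for reinforcement learning via Markov chain concentration. \emph{Journal of Artificial Intelligence Research}, 67, 2020.
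\bibitem[Puterman(1994)]{puterman1994} M.~L.~Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem[Rakhlin and Sridharan(2013)]{rakhlin2013} A.~Rakhlin and K.~Sridharan. Optimization, learning, and games with predictable sequences. \emph{NeurIPS}, 2013.
\bibitem[Wei and Luo(2018)]{wei2018} C.-Y.~Wei and H.~Luo. More adaptive algorithms for adversarial bandits. \emph{COLT}, 2018.
\bibitem[Yu et~al.(2009)]{yu2009} J.~Y.~Yu, S.~Mannor, and N.~Shimkin. Markov decision processes with arbitrary reward processes. \emph{Mathematics of Operations Research}, 34(3), 2009.
\bibitem[Zhang(2026)]{zhang2026} M.~Zhang. B$^2$OMD: near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
\bibitem[Zhao et~al.(2022)]{zhao2022} P.~Zhao, L.-F.~Li, and Z.-H.~Zhou. Dynamic regret of online Markov decision processes. \emph{ICML}, 2022.
\bibitem[Zimin and Neu(2013)]{zimin2013} A.~Zimin and G.~Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. \emph{NeurIPS}, 2013.
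\bibitem[Zimmert and Seldin(2021)]{zimmert2021} J.~Zimmert and Y.~Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. \emph{JMLR}, 22(28), 2021.
\end{thebibliography}

\appendix

\section{Further Discussion of Related Work}\label{app:related}

\paragraph{Online MDPs without resets.}
Under full information, \citet{dick2014} and \citet{cardoso2019} optimize over stationary occupancy measures, and \citet{zhao2022} study dynamic regret. Under bandit feedback, \citet{ghasemi2021} prove sublinear regret with high probability. \citet{dai2022} treat communicating MDPs, where the rate cannot be better than $T^{2/3}$. For stochastic losses and unknown transitions, \citet{ortner2020} obtains $\tilO(\sqrt{\tau SAT})$.

\paragraph{Episodic MDPs.}
For episodic problems with bandit feedback, \citet{zimin2013} and \citet{dick2014} removed the lower bound on visitation probabilities. Recent work on unknown transitions gives data-dependent bounds \citep{li2026b} and near-minimax bounds \citep{litsuchiya2026,zhang2026}. In all of these the learner is reset, so no transient arises.

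\paragraph{Origins of the techniques.}
The design of \citet{li2026} builds on optimistic log-barrier algorithms for bandits \citep{wei2018,ito2021,ito2022} and on the loss shifting of \citet{jin2021}. Multiplicative stability of log-barrier updates appears in \citet{wei2018} and \citet{jin2020}. Our gap-dependent bound uses the self-bounding argument \citep{wei2018,zimmert2021}. The shift in \eqref{eq:identity} is related to potential-based reward shaping \citep{ng1999,devlin2012}. Canceling drift with the negative term of OFTRL is familiar from learning in games \citep{rakhlin2013}. Two-level schemes with an entropy inside each group have been used for feedback graphs \citep{lee2020graph,erez2021}, and \eqref{eq:Phi} is in the same spirit. The mixture \eqref{eq:m} is the standard one for exp-concave losses \citep[Chapter~3]{cbl2006}.

\section{Properties of the Regularizer}\label{app:reg}
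In this appendix, $q\in\calK_+$ has policy $\pi$ and state marginal $\nu$.

\begin{lem}\label{lem:norm}
The following hold for all $v,g\in\R^\calX$.
\begin{enumerate}[label=(\alph*),nosep]
\item $v^\top\nabla^2\Phi(q)v\ge\|v\|_q^2$ and $\|\nabla\Phi(q)\|_{q,*}^2\le2\Lambda$.
\item $\|g\|_{q,*}^2\le\sum_{s,a}\dfrac{q(s,a)^2g(s,a)^2}{1+\pi(a\mid s)/\kappa^2}\le\ip{q}{|g|}^2$.
\item $\|v\|_1\le\kappa\|v\|_q$. If $g$ is a state function, then $\|g\|_{q,*}\le\kappa\ip{q}{|g|}$.
\item If $q'\in\calK$ and $\|q'-q\|_q\le1/8$, then $\frac78q\le q'\le\frac98q$. Moreover, $\|v\|_{q'}^2$ and $\|g\|_{q',*}^2$ are within a factor $2$ of $\|v\|_q^2$ and $\|g\|_{q,*}^2$, respectively.
\end{enumerate}
\end{lem}
\begin{proof}
Write $z=v/q$ entrywise. We have $\pi(a\mid s)^\alpha\ge\pi(a\mid s)$ and $\sum_b\pi(b\mid s)^\alpha\le A^{1/\iota}\le2$. Hence $\omega_q(s,a)\ge\pi(a\mid s)/2$, and $\alpha\ge1/2$ gives
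\begin{equation}\label{eq:w}
w_q(s,a)\ge1+\pi(a\mid s)/\kappa^2 .
\end{equation}
The Cauchy--Schwarz inequality gives $\|g\|_{q,*}^2\le\sum_xq(x)^2g(x)^2/w_q(x)$. Together with \eqref{eq:w}, this proves (b).

For (a), the second derivative of $-\log\sum_aq(s,a)^\alpha$ in the direction $v$ is
\[
\alpha(1-\alpha)\sum_a\omega_q(s,a)z(s,a)^2+\Big(\alpha\sum_a\omega_q(s,a)z(s,a)\Big)^2 .
\]
The log-barrier contributes $\sum_xz(x)^2$, which proves the Hessian bound. Next, $q(x)\,\partial_x\Phi(q)=-(1+\alpha A\omega_q(x))$ and $1+\alpha A\omega_q\le\iota w_q$. Thus $\|\nabla\Phi(q)\|_{q,*}^2\le\iota\sum_x(1+\alpha A\omega_q(x))\le2SA\iota$.

For (c), Jensen's inequality and \eqref{eq:w} show that each state $s$ satisfies
\[
\sum_a|v(s,a)|\le\nu(s)\Big(\sum_a\pi(a\mid s)z(s,a)^2\Big)^{1/2}\le\kappa\,\nu(s)\|v\|_q .
\]
Both claims follow by summing over $s$, with weights $1$ and $|g(s)|$ respectively.

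For (d), the entrywise bounds follow from $w_q\ge1$. They imply that $\omega_{q'}/\omega_q$, and hence $w_{q'}/w_q$, lies in $[\frac79,\frac97]$. The ratio of the squared norms therefore lies in $[\frac79(\frac89)^2,\frac97(\frac87)^2]\subset[\frac12,2]$. The claim for the dual seminorms follows from their definition.
\end{proof}

The function $\Phi$ is strictly convex and tends to $+\infty$ on approaching $\calK\setminus\calK_+$. So for $\beta>0$, the function $F=\ip{\cdot}{G}+\beta\Phi$ has a unique minimizer over $\calK$. It lies in $\calK_+$, and the gradient of $F$ there is orthogonal to $\calT$.

\begin{lem}\label{lem:perturb}
Let $F$ be as above.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\|\nabla F(q)\|_{q,*}<\beta/16$, then the minimizer $q'$ of $F$ satisfies $\|q'-q\|_q\le1/8$.
\item If $q$ minimizes $F$, $q'\in\calK$ and $\|q'-q\|_q\le1/8$, then $F(q')\ge F(q)+\frac\beta4\|q'-q\|_q^2$.
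\end{enumerate}
\end{lem}
\begin{proof}
Let $d=\|q'-q\|_q$ and $\varphi(y)=F(q+y(q'-q))$ for $y\in[0,1]$. By Lemma~\ref{lem:norm}(a) and (d), $\varphi''(y)\ge\beta d^2/2$ whenever $yd\le1/8$. This proves (b), where $\varphi'(0)=0$. For (a), suppose that $d>1/8$ and set $y=1/(8d)<1$. Then $\varphi'(y)\ge-d\|\nabla F(q)\|_{q,*}+\beta d/16>0$. This is impossible, because $\varphi$ is convex and is minimized at $1$.
\end{proof}

The next lemma is the loss-shifting step. It shows that the dual seminorm is small near $\pi^\star$.

\begin{lem}\label{lem:shift}
Let $\varepsilon(q)=\sum_s\sum_{a\ne\pi^\star(s)}q(s,a)$. Then $\sum_x\|e_x\|_{q,*}\le12\tau\,\varepsilon(q)$.
\end{lem}
\begin{proof}
Let $\chi_j(\cdot\mid s,a)$ be the law of the state-action pair $j$ steps after $(s,a)$ under $\pi$. For $x\in\calX$, define
\[
Q_x(s,a)=\sum_{j\ge0}\big(\chi_j(x\mid s,a)-q(x)\big),\qquad h_x(s)=\sum_b\pi(b\mid s)Q_x(s,b).
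\]
The series converges by \eqref{eq:mix}, and $Q_x-h_x=e_x-q(x)+Ph_x-h_x$. Constant vectors and vectors of the form $Ph-h$ are orthogonal to $\calT$, by the constraints that define $\calK$. So Lemma~\ref{lem:norm}(b) gives
\[
\|e_x\|_{q,*}=\|Q_x-h_x\|_{q,*}\le\sum_{s,a}q(s,a)\sum_{b\ne a}\pi(b\mid s)\,|Q_x(s,a)-Q_x(s,b)| .
\]
By \eqref{eq:mix},
\[
\sum_x|Q_x(s,a)-Q_x(s,b)|\le\sum_{j\ge0}\|\chi_j(\cdot\mid s,a)-\chi_j(\cdot\mid s,b)\|_1\le2+4\tau\le6\tau .
\]
It remains to use $\sum_a\pi(a\mid s)(1-\pi(a\mid s))\le2(1-\pi(\pi^\star(s)\mid s))$.
\end{proof}

\section{Regret Analysis of Global Optimization (deferred from Section~\ref{sec:global})}\label{app:upper}
Let $d_k=\|q_k-q_{k-1}\|_{q_{k-1}}$. Set $R_j=0$ and $\zeta_j=0$ for $j\le0$, and define
\[
F_k(q)=\ip{q}{G_k}+\beta_k\big(\Phi(q)-\Phi(q_0)\big).
\]
Then $q_k$ minimizes $F_k$ over $\calK$, and $F_0(q_0)=0$.

\subsection{Auxiliary Lemmas}

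\begin{lem}\label{lem:stable}
On every trajectory that stays in $\calX$ after $B_0$, for all $1\le k\le K$ and $t\in B_k$,
\[
d_k\le\tfrac18,\qquad\tfrac89q_k\le p_t\le\tfrac87q_k,\qquad
\max\{\ip{q_k}{|R_k|},\ip{q_k}{|Y_k|}\}\le\tfrac98N,\qquad\zeta_k\le3N^2 .
\]
\end{lem}
\begin{proof}
We use induction on $k$. Since $\nabla F_{k-1}(q_{k-1})$ is orthogonal to $\calT$,
\[
\|\nabla F_k(q_{k-1})\|_{q_{k-1},*}\le\|G_k-G_{k-1}\|_{q_{k-1},*}+(\beta_k-\beta_{k-1})\|\nabla\Phi(q_{k-1})\|_{q_{k-1},*}.
\]
The vector $G_k-G_{k-1}$ is $R_{k-2}$ plus a vector with entries in $[-2N,2N]$. By Lemma~\ref{lem:norm}(b) and (d) and the induction hypothesis, the first term is at most $2N+\sqrt{2\zeta_{k-2}}$. Since $\beta_k-\beta_{k-1}\le\sqrt{\zeta_{k-2}/\Lambda}$, Lemma~\ref{lem:norm}(a) bounds the second term by $\sqrt{2\zeta_{k-2}}$. The total is at most $(2+2\sqrt6)N<7N<\beta_k/16$. Lemma~\ref{lem:perturb}(a) now gives $d_k\le1/8$.

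It follows that $\frac89\nu_k\le\nu_{k-1}\le\frac87\nu_k$. Multiplication by $P_{\pi_k}$ preserves entrywise inequalities and fixes $\nu_k$, so \eqref{eq:pt} gives the bounds on $p_t$. The bounds on $R_k$ and $Y_k$ follow from $|r_t|\le1$. Finally, Lemma~\ref{lem:norm}(b) gives $\zeta_k\le2(9N/8)^2\le3N^2$.
\end{proof}

In particular $q_k\ge(7/8)^kq_0$, so all estimators are well defined and bounded.

Let $\calF_k$ be generated by \emph{all} the loss functions, including the $\ell'_t$ where they exist, and by the pairs visited in $B_0,\dots,B_k$. Thus $\calF_{-1}$ is generated by the loss functions alone. Note that $q_k$, $m_k$ and $(p_t)_{t\in B_k}$ are $\calF_{k-2}$-measurable. Let $\calG_t$ be generated by $x_1,\dots,x_t$ and the loss functions of the rounds before $t$.

\begin{lem}\label{lem:ideal}
There is an \emph{ideal process}, obtained by running Algorithm~\ref{alg:main} and altering only the states $\bar s_1,\dots,\bar s_K$, with the following properties.
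\begin{enumerate}[label=(\alph*),nosep]
\item For $1\le k\le K$, given $\calF_{k-2}$, block $B_k$ is a trajectory of $\pi_k$ started from $\nu_{k-1}$. In particular, $x_t\sim p_t$.
\item The expectation of any $[0,T]$-valued function of the losses and the trajectory differs by at most $1$ between the real and ideal processes.
\item In the stochastic regime with adversarial corruption, $\ell'_t$ is independent of $\calG_t$.
\end{enumerate}
\end{lem}
\begin{proof}
Suppose that the process has been defined through $B_{k-1}$. Let $s^\circ$ be the state produced by the last transition of that block, and let $\chi$ be its law given $\calF_{k-2}$. The block consists of $N$ transitions of a policy that is fixed given $\calF_{k-2}$. Hence \eqref{eq:mix} gives $\TV(\chi,\nu_{k-1})\le2^{-2\iota}\le T^{-2}$.

Using fresh randomness, draw $\bar s_k$ given $s^\circ$ from a maximal coupling of $\chi$ and $\nu_{k-1}$, and run $B_k$ from $\bar s_k$. This proves (a). The real and ideal processes can be coupled to agree until the first $k$ with $\bar s_k\ne s^\circ$. Such a $k$ exists with probability at most $KT^{-2}\le1/T$, which proves (b). By induction, the coupling used for $\bar s_k$ depends only on the observations made up to $B_{k-2}$, which proves (c).
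\end{proof}

From now on, expectations refer to the ideal process unless stated otherwise. The quantity $\Reg_T$ still refers to the real one.

\begin{lem}\label{lem:moment}
If the functions $(f_t)_{t\in B_k}$ are bounded and $\calF_{k-2}$-measurable, then
\[
\E\,\zeta_k[f]\le3\rho\,\E\sum_{t\in B_k}f_t(x_t)^2 .
\]
\end{lem}
\begin{proof}
Condition on $\calF_{k-2}$. Fix $x=(s,a)$, and let $I_t$ be the indicator of $x_t=x$. For distinct $t,t'\in B_k$, the later of the two actions is drawn afresh from $\pi_k$. By Lemma~\ref{lem:stable},
\[
\E[I_tI_{t'}]\le p_{\min\{t,t'\}}(x)\,\pi_k(a\mid s)\le\tfrac97\,p_t(x)\,\pi_k(a\mid s).
\]
Using $2|f_tf_{t'}|\le f_t^2+f_{t'}^2$, we obtain
\[
\E\Big(\sum_tI_t|f_t(x)|\Big)^2\le\sum_tf_t(x)^2\sum_{t'}\E[I_tI_{t'}]\le\big(1+\tfrac97N\pi_k(a\mid s)\big)\sum_tp_t(x)f_t(x)^2 .
\]
For every $y\ge0$ we have $(1+\frac97Ny)/(1+y/\kappa^2)\le\frac97\rho$. Since $q_k/p_t\le9/8$, Lemma~\ref{lem:norm}(b) yields
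\[
\E\|R_k[f]\|_{q_k,*}^2\le\big(\tfrac98\big)^2\tfrac97\,\rho\,\E\sum_tf_t(x_t)^2 .
\]
By Lemma~\ref{lem:norm}(c), $\|Y_k[f]\|_{q_k,*}^2\le(\frac98)^2\kappa^2(\sum_tf_t(x_t))^2\le(\frac98)^2\rho\sum_tf_t(x_t)^2$. The two constants add up to less than $3$.
\end{proof}

Independent noise does not accumulate over repeated visits, so it avoids the factor $\rho$.

\begin{lem}\label{lem:noise}
In the stochastic regime with adversarial corruption, let $\xi_t=\ell'_t-\mu$. Then
\[
\E\,\zeta_k[\xi]\le N\min\big\{3\V,\ 27\tau\sigma_{\max}^2\,\E\,\varepsilon(q_k)\big\}.
\]
\end{lem}
\begin{proof}
The map $g\mapsto\|g\|_{q_k,*}^2$ is a positive semidefinite quadratic form that is $\calG_t$-measurable for every $t\in B_k$. By Lemma~\ref{lem:ideal}(c), $\E[\xi_t(x_t)\mid\calG_t]=0$. The cross terms therefore vanish, and
\[
\E\,\zeta_k[\xi]=\sum_{t\in B_k}\E\Big[\sigma^2(x_t)\Big(\Big\|\frac{e_{x_t}}{p_t(x_t)}\Big\|_{q_k,*}^2+\Big\|\frac{\one_{\bar s_k}}{\nu_{k-1}(\bar s_k)}\Big\|_{q_k,*}^2\Big)\Big].
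\]
Both seminorms are at most $9/8$, by Lemmas~\ref{lem:norm}(b) and~\ref{lem:stable}. Since $\ip{p_t}{\sigma^2}\le\frac87\V$, each summand is at most $2(\frac98)^2\frac87\V\le3\V$.

For the second bound, replace $\sigma^2(x_t)$ by $\sigma_{\max}^2$, and replace only one factor of each square by $9/8$. Given $\calF_{k-2}$, we have $x_t\sim p_t$ and $\bar s_k\sim\nu_{k-1}$. So each summand is at most
\[
\tfrac98\sigma_{\max}^2\,\E\Big[\sum_x\|e_x\|_{q_k,*}+\sum_s\|\one_s\|_{q_k,*}\Big]\le\tfrac94\sigma_{\max}^2\,\E\sum_x\|e_x\|_{q_k,*}.
\]
Lemma~\ref{lem:shift} completes the proof.
\end{proof}

\begin{lem}\label{lem:drift}
Let $q,q'\in\calK_+$ have policies $\pi,\pi'$, and let $m\in[0,1]^\calX$. Then
\[
\big\langle q,|W^\pi(\cdot\,;m)-W^{\pi'}(\cdot\,;m)|\big\rangle\le N^2\|q-q'\|_1 .
\]
\end{lem}
\begin{proof}
Let $\nu,\nu'$ be the state marginals. Start both policies from the same state drawn from $\nu$. While the trajectories agree, couple their actions maximally and use the same transitions. The trajectory of $\pi$ is stationary, so the two separate within $N$ steps with probability at most $N\sum_s\nu(s)\TV(\pi(\cdot\mid s),\pi'(\cdot\mid s))$. This is at most $N\|q-q'\|_1$, because
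\[
\nu(s)\|\pi(\cdot\mid s)-\pi'(\cdot\mid s)\|_1\le\|q(s,\cdot)-q'(s,\cdot)\|_1+|\nu(s)-\nu'(s)|\le2\|q(s,\cdot)-q'(s,\cdot)\|_1 .
\]
If the trajectories separate, their sums of $m$ differ by at most $N$.
\end{proof}

\begin{lem}\label{lem:predict}
On every trajectory of the ideal process,
\[
\sum_{k=1}^K\mathcal E_k(m_k)\le\min\Big\{\min_{m\in[0,1]^\calX}\sum_{k=1}^K\mathcal E_k(m),\ 3NV_1\Big\}+O(N\Lambda).
\]
\end{lem}
\begin{proof}
The function $z\mapsto\exp(-\|z\|_2^2/(2N))$ is concave on the ball $\|z\|_2^2\le N$. Hence
\[
e^{-\mathcal E_k(m_k)/(2N)}\ge\sum_i\theta_{k,i}\,e^{-\mathcal E_k(m_k^{(i)})/(2N)} .
\]
The product of the right-hand sides over a residue class of $k$ modulo $3$ telescopes to $\frac12\sum_i\exp(-\sum_k\mathcal E_k(m_k^{(i)})/(2N))$, where $k$ ranges over that class. Adding the logarithms for the three classes shows that $\sum_k\mathcal E_k(m_k)\le\sum_k\mathcal E_k(m_k^{(i)})+6N\log2$ for $i=1,2$.

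Fix $x$, and let $y_1,y_2,\dots$ be the losses observed at $x$ in $B_1,\dots,B_K$. Let $\bar y_i$ be the mean of the first $i$ of them, and set $y_0=\bar y_0=0$. The two predictions of $y_i$ are $\bar y_{n(i)}$ and $y_{n(i)}$, for an index with $\max\{0,i-3N\}\le n(i)<i$. Each $j$ thus satisfies $n(i)<j\le i$ for at most $3N$ values of $i$.

Since $\bar y_i$ minimizes $z\mapsto\sum_{j\le i}(y_j-z)^2$, induction on the number of terms gives $\sum_i(y_i-\bar y_i)^2\le\min_z\sum_i(y_i-z)^2$. Also $|\bar y_j-\bar y_{j-1}|\le1/j$, so
\[
\sum_i\big((y_i-\bar y_{n(i)})^2-(y_i-\bar y_i)^2\big)\le2\sum_i\sum_{j=n(i)+1}^i\frac1j\le6N(1+\log T).
\]
For the second prediction,
\[
\sum_i(y_i-y_{n(i)})^2\le\sum_i\sum_{j=n(i)+1}^i|y_j-y_{j-1}|\le3N\Big(1+\sum_{t<T}|\ell_{t+1}(x)-\ell_t(x)|\Big).
\]
Summing over $x$ proves the lemma.
\end{proof}

\subsection{Common Regret Analysis}

\begin{lem}\label{lem:common}
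In both regimes, $\Reg_T\lesssim\sqrt{\Lambda\,\E\sum_{k=1}^K\zeta_k}+N\Gamma$.
\end{lem}
\begin{proof}
\textbf{1. Reduction to shifted losses.}
Let $n=K-1$. Define $c_0=\widehat W_1$ and $c_k=\widehat L_k+\widehat W_{k+1}-\widehat W_k$ for $1\le k\le n$. By Lemma~\ref{lem:ideal}(a),
\[
\E[\widehat L_k\mid\calF_{k-2}]=L_k,\qquad\E[\widehat W_k\mid\calF_{k-2}]=W_k,\qquad
\E\Big[\sum_{t\in B_k}\ell_t(x_t)\Bigm|\calF_{k-2}\Big]=\ip{q_{k-1}}{W_k}.
\]
The point $q_0$ is deterministic, and $q_k$ is $\calF_{k-2}$-measurable for $k\ge1$. So \eqref{eq:identity} gives
\begin{equation}\label{eq:learner}
\E\sum_{k=0}^n\ip{q_k}{c_k}=\E\sum_{k=0}^n\ip{q_k}{W_{k+1}}=\E\sum_{k=1}^K\sum_{t\in B_k}\ell_t(x_t).
\end{equation}
By Lemma~\ref{lem:ideal}(b), the learner's real expected loss over all $T$ rounds exceeds this by at most $2N+1$.

Fix $\pi\in\Pi$ and set $u=(1-1/T)q^\pi+q_0/T$. The vector $G_n$ is $\sum_{j=1}^{n-2}\widehat L_j$ plus a vector with entries in $[0,3N]$. Using \eqref{eq:mix} to compare $q^\pi$ with the law of $x_t^\pi$, we get
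\begin{equation}\label{eq:comparator}
\E\ip{u}{G_n}\le\E\sum_{t=1}^T\ell_t(x_t^\pi)+2\tau+1+3N .
\end{equation}
Moreover, $\Phi$ is decreasing in each coordinate on the positive orthant, so
\begin{equation}\label{eq:range}
\Phi(u)-\Phi(q_0)\le\Phi(q_0/T)-\Phi(q_0)\le2SA\log T\le2\Lambda .
\end{equation}

\textbf{2. The OFTRL inequality.}
We have $\beta_k\ge\beta_{k-1}$ and $\Phi\ge\Phi(q_0)$ on $\calK$. By Lemmas~\ref{lem:perturb}(b) and~\ref{lem:stable},
\[
F_k(q_k)-\ip{q_k}{G_k-G_{k-1}}\ge F_{k-1}(q_k)\ge F_{k-1}(q_{k-1})+\tfrac14\beta_{k-1}d_k^2 .
\]
Sum this over $k\le n$, and use $F_n(q_n)\le F_n(u)$ together with \eqref{eq:range}. Let $E_k=\sum_{j=0}^kc_j-G_k$ be the prediction error, so that $c_0=E_0$ and $c_k=G_k-G_{k-1}+E_k-E_{k-1}$. Summation by parts gives
\begin{equation}\label{eq:oftrl}
\sum_{k=0}^n\ip{q_k}{c_k}-\ip{u}{G_n}\le2\Lambda\beta_n+\ip{q_n}{E_n}+\sum_{k=0}^{n-1}\Big(\ip{q_k-q_{k+1}}{E_k}-\frac{\beta_k}4d_{k+1}^2\Big).
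\end{equation}

\textbf{3. The prediction error.}
For $1\le k\le n$, the definitions give
\[
E_k=R_{k-1}+R_k+Y_{k+1}+D_k,\qquad D_k=W^{\pi_{k+1}}(\cdot\,;m_{k+1})-W^{\pi_{k-1}}(\cdot\,;m_{k+1}).
\]
By Lemma~\ref{lem:stable}, $\ip{q_k}{|E_k|}\le5N$ for all $0\le k\le n$. Hence $\ip{q_n}{E_n}$ and $\ip{q_0-q_1}{E_0}$ are $O(N)$.

Now let $1\le k\le n-1$. Lemma~\ref{lem:norm}(d) and the AM--GM inequality give
\begin{align}
\ip{q_k-q_{k+1}}{R_{k-1}+R_k+Y_{k+1}}
&\le\sqrt2\,d_{k+1}\big(\sqrt{\zeta_{k-1}}+\sqrt{\zeta_k}+\sqrt{\zeta_{k+1}}\big)\notag\\
&\le\frac{\beta_k}8d_{k+1}^2+\frac{12(\zeta_{k-1}+\zeta_k+\zeta_{k+1})}{\beta_k}.\label{eq:residual}
\end{align}
To bound the state function $D_k$, compare both of its policies with $\pi_k$. Lemmas~\ref{lem:norm}(c) and~\ref{lem:drift} give
\[
\|D_k\|_{q_k,*}\le\kappa N^2\big(\|q_{k+1}-q_k\|_1+\|q_k-q_{k-1}\|_1\big)\le\kappa^2N^2(d_{k+1}+d_k).
\]
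The contribution of $D_k$ is therefore \emph{quadratic} in the movement. Since $2\kappa^2N^2\le2N\rho\le\beta_0/8$,
\begin{equation}\label{eq:cancel}
\sum_{k=1}^{n-1}\ip{q_k-q_{k+1}}{D_k}\le2\kappa^2N^2\sum_{k=1}^nd_k^2\le\sum_{k=0}^{n-1}\frac{\beta_k}8d_{k+1}^2 .
\end{equation}
The negative terms in \eqref{eq:oftrl} cancel all the movement terms in \eqref{eq:residual} and \eqref{eq:cancel}.

\textbf{4. The learning rate.}
Extend \eqref{eq:zeta} to $\beta_{K+1}$ and $\beta_{K+2}$. Each $\zeta_j$ occurs in \eqref{eq:residual} for at most three values of $k$, all with $k\ge j-1$. Also $\beta_{j+2}^2\le\beta_{j-1}^2+9N^2/\Lambda\le2\beta_{j-1}^2$. The remaining terms of \eqref{eq:residual} thus sum to at most a constant times
\[
\sum_{j=1}^K\frac{\zeta_j}{\beta_{j+2}}=\Lambda\sum_{j=1}^K\frac{\beta_{j+2}^2-\beta_{j+1}^2}{\beta_{j+2}}\le2\Lambda\beta_{K+2}.
\]
So the right-hand side of \eqref{eq:oftrl} is at most a constant times $\Lambda\beta_{K+2}\le120N\Gamma+\sqrt{\Lambda\sum_k\zeta_k}$. Take expectations, and apply \eqref{eq:learner}, \eqref{eq:comparator} and Jensen's inequality.
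\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We may assume $\Reg_T\ge0$. Unless limits are shown, sums over $t$ run over $B_1\cup\dots\cup B_K$, and $k$ denotes the block of $t$. We use $\sqrt{\Gamma N\Lambda}\le N\Gamma$ throughout.

\paragraph{1. Adversarial regime.}
Lemma~\ref{lem:common}, together with Lemma~\ref{lem:moment} for $f=r$, gives
\[
\Reg_T\lesssim\sqrt{\Gamma\,\E\sum\nolimits_k\mathcal E_k(m_k)}+N\Gamma .
\]
Apply Lemma~\ref{lem:predict} with $m\equiv0$, with $m\equiv1$, and with the minimizer in the definition of $Q_\infty$. For the first two choices, use $y^2\le y$ on $[0,1]$. The learner's real expected loss is $L^\star+\Reg_T$, so Lemma~\ref{lem:ideal}(b) yields
\[
\E\sum_k\mathcal E_k(m_k)\le\min\{L^\star+\Reg_T,\ T-L^\star,\ Q_\infty,\ 3NV_1\}+O(N\Lambda).
\]
For any constant $c$, we have $c\sqrt{\Gamma\,\Reg_T}\le\frac12\Reg_T+\frac12c^2\Gamma$. Rearranging proves \eqref{eq:adv}.

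\paragraph{2. Gap-independent stochastic bound.}
Write $r_t=\xi_t+b_t$, where $b_t=(\ell_t-\ell'_t)+(\mu-m_k)$. Entrywise,
\[
(\ell_t-m_k)^2-(\ell_t-\mu)^2=(\mu-m_k)^2+2(\mu-m_k)\xi_t+2(\mu-m_k)(\ell_t-\ell'_t).
\]
Evaluate this at $x_t$, sum over $t$ and take expectations. The left-hand side is at most $O(N\Lambda)$, by Lemma~\ref{lem:predict} with $m=\mu$. The term with $\xi_t$ vanishes by Lemma~\ref{lem:ideal}(c), and the last term is at least $-2\calC$. Hence $\E\sum_t(\mu-m_k)(x_t)^2\lesssim\calC+N\Lambda$, and so $\E\sum_tb_t(x_t)^2\lesssim\calC+N\Lambda$.

The functions $b_t$ are $\calF_{k-2}$-measurable, and $\zeta_k\le2\zeta_k[\xi]+2\zeta_k[b]$. Lemmas~\ref{lem:moment} and~\ref{lem:common} therefore give
\begin{equation}\label{eq:sto}
\Reg_T\lesssim\sqrt{\Lambda\,\E\sum\nolimits_k\zeta_k[\xi]}+\sqrt{\Gamma\calC}+N\Gamma .
\end{equation}
The first bound in Lemma~\ref{lem:noise} and $KN\le T$ prove \eqref{eq:var}.

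\paragraph{3. Gap-dependent stochastic bound.}
Let $Z$ be the expected number of rounds with $a_t\ne\pi^\star(s_t)$ in the real process. Lemmas~\ref{lem:stable} and~\ref{lem:ideal} give $N\sum_k\E\,\varepsilon(q_k)\le\frac98(Z+1)$.

Iterating \eqref{eq:gap} along $\pi^\star$ and using \eqref{eq:mix} shows that $\max h^\star-\min h^\star\le2\tau$. In the real process, \eqref{eq:gap} also gives
\[
\E\sum_{t=1}^T\ell'_t(x_t)=T\lambda^\star+\E\sum_{t=1}^T\Delta(x_t)+h^\star(s_1)-\E\,h^\star(s_{T+1}).
\]
The same identity holds for the trajectory of $\pi^\star$, with no gap term. Subtracting the two and passing from $\ell'_t$ to $\ell_t$ gives $\Delta_{\min}Z\le\Reg_T+2\calC+2\tau$. By \eqref{eq:sto} and the second bound in Lemma~\ref{lem:noise},
\[
\Reg_T\lesssim\sqrt{U(\Reg_T+\calC+\tau)}+\sqrt{\tau\Lambda}+\sqrt{\Gamma\calC}+N\Gamma .
\]
Applying the AM--GM inequality to $\sqrt{U\,\Reg_T}$ and to $\sqrt{U\tau}$ proves \eqref{eq:gapbound}. \qed

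\section{Proofs of Regret Lower Bounds (deferred from Section~\ref{sec:lower})}\label{app:lower}

\subsection{Two Hard Families}
Each family has a fixed kernel, a hidden parameter $\theta$ drawn uniformly, random losses for $n$ rounds, and a policy $\pi_\theta$. We bound the expected regret against $\pi_\theta$, averaged over $\theta$. The first construction is the usual one for contextual bandits.

\begin{lem}\label{lem:lb1}
Let $A\ge2$ and $n\ge SA$. With the uniform kernel $P(\cdot\mid x)\equiv1/S$ and i.i.d.\ Bernoulli losses, there is a family on which every algorithm has average regret $\gtrsim\sqrt{SAn}$.
\end{lem}
\begin{proof}
Let $\theta\in\calA^\calS$, $\pi_\theta(s)=\theta_s$ and $\epsilon=\frac18\sqrt{SA/n}$. The losses are independent Bernoulli variables, with mean $\frac12-\epsilon$ at each pair $(s,\theta_s)$ and mean $\frac12$ elsewhere.

Fix $2\le t\le n$, a state $s$ and the other coordinates of $\theta$. Let $\E_0$ refer to the instance in which all actions at $s$ have mean $\frac12$, and let $n_a$ count the visits to $(s,a)$ before round $t$. The KL divergence between the history before round $t$ in this instance and in the instance with $\theta_s=a$ is
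\[
-\tfrac12\log(1-4\epsilon^2)\,\E_0n_a\le4\epsilon^2\,\E_0n_a .
\]
Moreover, $\sum_a\E_0n_a\le1+n/S\le2n/S$, and $s_t$ is independent of that history. Averaging Pinsker's inequality over $a$ and using Jensen's inequality gives
\[
\Pr[a_t=\theta_s\mid s_t=s]\le\frac1A+\sqrt{\frac{4\epsilon^2n}{SA}}\le\frac34 .
\]
The average regret is therefore at least $\epsilon(n-1)/4$.
\end{proof}

\begin{lem}\label{lem:lb2}
Let $S\ge3$, $A\ge2$, $\tau\ge2$ and $n\ge S(\tau+1)$. There is a family, whose kernel contracts total variation by a factor $1-1/\tau$ under every policy, on which every algorithm has average regret $\gtrsim\sqrt{S\tau n}/\log^{3/2}(2\tau)$.
\end{lem}
\begin{proof}
\textbf{1. The kernel.}
Let $M=\lfloor S/3\rfloor$. For each $i\le M$, there is a decision state $o_i$ and two holding states $u_{i,1},u_{i,2}$. Any remaining states are holding states that are never entered. The initial state is $o_1$.

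In every round, with probability $1/\tau$, the process \emph{jumps} to a uniformly random decision state. Otherwise a holding state stays where it is, and $o_i$ moves to $u_{i,1}$ under the first action and to $u_{i,2}$ under any other action. The jumps give the claimed contraction. Their times and targets, which we call the \emph{schedule}, can be drawn in advance and are independent across rounds.

\textbf{2. The losses.}
Let $H=\lceil\log_2\tau\rceil$ and $b=1/(4H+4)$. Call $\{j2^l+1,\dots,(j+1)2^l\}$ a \emph{dyadic interval} if $j\ge0$ and $0\le l\le H$. For each dyadic interval $I$, draw $\eta_I$ independently with density $g(z)=b^{-1}\cos^2(\pi z/(2b))$ on $[-b,b]$. In this proof, $\pi$ without a subscript is the circle constant. For $\theta\in\{1,2\}^M$ and every action $a$, set
\[
\ell_t(u_{i,j},a)=\frac12+\sum_{I\ni t}\eta_I+\epsilon\,\one[j\ne\theta_i],\qquad\epsilon=\frac b\pi\sqrt{\frac{M\tau}{6Hn}}\le\frac14 .
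\]
All other losses are zero. Every loss lies in $[0,1]$.

The policy $\pi_\theta$ chooses $u_{i,\theta_i}$ at $o_i$. Call the other choice \emph{wrong}. Call the possibly empty run of holding rounds after a decision its \emph{sojourn}. Running $\pi_\theta$ on the same schedule as the learner shows that the regret equals $\epsilon$ times the expected number of rounds up to $n$ spent in sojourns of wrong decisions.

\textbf{3. Each decision is often wrong.}
Fix $2\le t\le n$ and $i\le M$. Condition on the schedule through round $t-1$ and on $s_t=o_i$. This fixes all earlier sojourns as intervals of time. Partition each of them into maximal dyadic intervals, called \emph{pieces}. A sojourn of length $y$ has at most two pieces at each level $l<H$, and hence at most $2H+y/2^H$ pieces in total. Let $n_i$ count the pieces of the sojourns that follow $o_i$.

Give the learner at the outset every $\eta_I$ for which $I$ is not a piece. After each decision, reveal $\eta_I+\epsilon\one[\text{wrong}]$ for each piece $I$ of its sojourn. The pieces are disjoint, so each holding round lies in exactly one of them. This information therefore determines all the losses that the learner observes before round $t$, by a rule that does not depend on $\theta$.

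Compare two parameters that differ only in coordinate $i$. Given the learner's random seed and the information so far, each of the $n_i$ values revealed after $o_i$ has density $g$ under one parameter and $g(\cdot-\epsilon)$ under the other. Every other value has the same conditional law under both. The function $\sqrt g$ is absolutely continuous on $\R$, so
\[
\gamma:=\int\sqrt{g(z)g(z-\epsilon)}\,dz\ge1-\frac{\epsilon^2}2\int\big((\sqrt g)'(z)\big)^2dz=1-\frac{\pi^2\epsilon^2}{8b^2}.
\]
Integrating out the revealed values from last to first shows that the two laws of the learner's information have Hellinger affinity $\gamma^{n_i}$. Their total variation distance is thus at most
\[
\sqrt{2(1-\gamma^{n_i})}\le\frac{\pi\epsilon}{2b}\sqrt{n_i}.
\]

Now average over the schedule through round $t-1$, which is independent of the event $s_t=o_i$. The expected number of earlier visits to $o_i$ is at most $1+n/(M\tau)\le2n/(M\tau)$. Each visit starts a sojourn of expected length at most $\tau\le2^H$. Hence
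\[
\E\,n_i\le\frac{2n(2H+1)}{M\tau}\le\frac{6Hn}{M\tau}.
\]
By Jensen's inequality and the choice of $\epsilon$, the expected total variation distance is at most $1/2$. Averaged over $\theta$, a decision in round $t$ is therefore wrong with probability at least $1/4$.

\textbf{4. The regret.}
Each round $2\le t\le n-\tau$ is a decision round with probability $1/\tau$. The length of its sojourn is independent of $\theta$ and of the decision. Counting only rounds up to $n$, its expectation is at least $\sum_{j=1}^\tau(1-1/\tau)^j\ge\tau/4$. So the average regret is at least
\[
\frac{\epsilon(n-\tau-1)}{16}\ge\frac{\epsilon n}{32}\gtrsim\frac{\sqrt{S\tau n}}{H^{3/2}} .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
For the first $n$ rounds, use whichever of Lemmas~\ref{lem:lb1} and~\ref{lem:lb2} gives the larger bound. If $\tau=1$, use Lemma~\ref{lem:lb1}. Both kernels satisfy Assumption~\ref{ass:mix}, since $(1-1/\tau)^\tau\le1/2$. Set $\ell_t\equiv0$ for $t>n$, so that later rounds contribute no regret. Every realization has $L^\star\le n$, $Q_\infty\le n$ and $V_1\le SAn$. Since $\Reg_T$ is at least the regret against $\pi_\theta$, some realization of the losses attains the average bound. Setting $\ell_t\equiv1$ for $t>n$ gives the statement with $T-L^\star\le n$. \qed

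\subsection{Proof of Theorem~\ref{thm:lowervar}}
Apply Lemma~\ref{lem:lb1} with $n=T$, and multiply every loss by $2\sqrt v\le1$. Every variance is then at most $v$. The information available to the learner is unchanged, and the regret is multiplied by $2\sqrt v$. Some $\theta$ attains the average bound. \qed

\end{document}
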